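# Saturation without democracy: Oversampling, quantization, and the critical clipping level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive sensing systems can profit from letting many measurements saturate, and this has been credited to the *democracy* of random measurements. In this paper, we study the same question for a conventional converter, whose uniform samples are not democratic. The input is a stationary Gaussian sequence with a known bounded spectral density, the quantizer is uniform with finite range, and the decoder sees the entire output. If the spectrum vanishes on an interval, however short, then the optimal saturation rate stays bounded away from zero as the bit depth $B$ grows, and the optimal mean-square error has order $4^{-B}$. If the density is positive almost everywhere, then the optimal rate tends to zero. For low-pass signals whose density is continuous and is positive inside the band, we find the exact exponent of the error in the bin width at every saturation level. Discarding the saturated samples attains this exponent. For a flat low-pass spectrum with a small guard band $\varepsilon$, the clipped samples determine the signal up to saturation rate $\varepsilon$, but recovery is stable only up to rate $(1+o(1))\varepsilon^2/4$.

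*Keywords:* Quantization; Saturation; Oversampling; Consistent reconstruction

## 1. Introduction

An analog-to-digital converter with $B$ bits must divide its $2^B$ codes between resolution and range. Lowering the saturation level $G$ shrinks the bin width $\Delta$, but more samples then fall out of range. The classical analysis of this tradeoff decodes each sample separately [1,2]. For a Gaussian input it gives an optimal level of order $\sqrt B$, a vanishing saturation rate, and a mean-square error of order $B4^{-B}$.

Laska, Boufounos, Davenport, and Baraniuk [3] found that compressive sensing (CS) behaves differently. In their experiments the error was smallest when 10–30% of the measurements saturated. They proposed two decoders: *saturation rejection*, which discards the saturated measurements, and *saturation consistency*, which keeps them as inequalities. Their guarantees rest on *democracy*, meaning that every sufficiently large set of measurements permits stable recovery. They noted that oversampling also creates redundancy, but that recovery from the surviving nonuniform grid is unstable.

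This instability is real. At every fixed level, a Gaussian signal has arbitrarily long runs of saturated samples, so the surviving samples never form a stable sampling set. The losses also depend on the signal itself. On the other hand, badly conditioned stretches are rare, and the mean-square error depends on the balance between their rarity and their severity.

In this paper, we compute that balance. Throughout, the signal is stationary and Gaussian with a bounded spectral density, and $D$ denotes the least mean-square error over all decoders. We obtain three results.

First, democracy is not needed for saturation to be beneficial (Theorem 2). If the spectrum vanishes on an interval, then the optimal saturation rate stays bounded away from zero as $B\to\infty$, and the factor $B$ in the classical error disappears. If the density is positive almost everywhere, then the optimal rate tends to zero.

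Second, we determine the error exponent (Theorem 3). Suppose that the density is continuous and is positive exactly on $(-\pi\beta,\pi\beta)$, where $\beta<1$. Let

$$\psi_G(\theta)=-\lim_{n\to\infty}\frac1n\log \mathbb E\exp\big(-\theta\,\#\{1\le k\le n:|X_k|<G\}\big).\tag{1}$$

Then $D=\Delta^{\min\{2,\kappa\}+o(1)}$, where $\kappa$ is the positive solution of

$$\frac2\pi\int_0^\infty\frac{\psi_G'(\kappa s)}{\cosh s}\,ds=\beta,\tag{2}$$

and $\kappa=0$ if there is none. Between the levels at which recovery is impossible and those at which it is stable lies a whole interval in which it is possible but unstable. Rejection attains the exponent, so consistency cannot improve it.

Third, we obtain an explicit design rule (Theorem 4). For a flat low-pass spectrum that leaves a small fraction $\varepsilon$ of the frequencies empty, the critical saturation rate is asymptotic to $\varepsilon^2/4$.

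Recovery from irregular samples above the Nyquist density is classical [4,5], and Abel and Smith [6] used bandlimitedness to restore clipped signals. Stability under saturation has been proved for independent random measurements [3,7,8]. For independent sampling times, Bass and Gröchenig [9] showed that uniform stability fails, and Nordio, Chiasserini, and Viterbo [10] observed a power law for the small eigenvalues numerically. Exponential ill-conditioning of deterministic Fourier submatrices is analyzed in [11,12], the latter by potential theory. These works do not determine the error caused by saturating uniform samples.

Our proofs borrow several classical ideas: Jensen's formula in slit planes [13], comparison with harmonic functions in a strip as in [14], the Kaiser window (see [11]), and the moving-average approximation of Donsker and Varadhan [15].

Section 2 fixes the model and collects the results that we cite. Section 3 reduces the performance of the decoders to properties of the saturation pattern. Section 4 establishes these properties. Section 5 proves the main theorems, and Section 6 discusses their scope.

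## 2. Background

### 2.1. Signal model

Let $X=(X_n)_{n\in\mathbb Z}$ be a real, centered, stationary Gaussian sequence of unit variance, with

$$\mathbb E X_0X_n=\frac1{2\pi}\int_{-\pi}^{\pi}e^{in\omega}S(\omega)\,d\omega .$$

We assume that $r=\operatorname{ess\,sup}S$ is finite; note that $r\ge1$. Let $\mu=|\{S>0\}|/2\pi$.

We say that $S$ has a *guard band* $\varepsilon\in(0,1)$ if it vanishes almost everywhere on an arc of length $2\pi\varepsilon$, and we then write $\beta=1-\varepsilon$. Let $\omega_0$ be the center of the complementary arc. Let $\mathcal B$ be the space of sequences $e^{i\omega_0n}f(n)$, where $f$ is entire of exponential type at most $\pi\beta$ and grows at most polynomially on $\mathbb R$. By the Paley–Wiener–Schwartz theorem, $X\in\mathcal B$ almost surely.

We write $\varphi_\eta$ for the Fourier transform of a smooth even probability density supported in $[-\pi\eta,\pi\eta]$. It has exponential type at most $\pi\eta$. On $\mathbb R$ it is real and rapidly decreasing, with $|\varphi_\eta|\le\varphi_\eta(0)=1$.

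### 2.2. Finite-range quantization

The quantizer $Q$ has two saturation cells, $(-\infty,-G]$ and $[G,\infty)$. It divides $(-G,G)$ into equal cells of width $\Delta$, each represented by its midpoint. With $B$ bits, $\Delta=2G/(2^B-2)$. This is the midrise quantizer of [3], where our $G$ is written $G-\Delta$.

Put $Y_n=Q(X_n)$ and

$$\Gamma=\{n:|X_n|<G\},\qquad p=p(G)=\mathbb P(|X_0|<G),\qquad q=q(G)=1-p.$$

Thus $q$ is the saturation rate. The least possible error is

$$D(G,\Delta)=\mathbb E\big|X_0-\mathbb E[X_0\mid (Y_n)_{n\in\mathbb Z}]\big|^2 .$$

We write $D(G,0)$ for the error when the samples are clipped to $[-G,G]$ but not quantized. Recovery is *stable* at level $G$ if $D(G,\Delta)=O(\Delta^2)$ as $\Delta\to0$.

### 2.3. Gaussian estimates

**Theorem 1.** *(See Theorem 1(i) of [16].) Let $(X_1,\dots,X_n)$ be a centered Gaussian vector with unit variances and covariance at most $rI$. For nonnegative measurable $f_k$,*
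$$\mathbb E\prod_k f_k(X_k)\le\prod_k\big(\mathbb E f_k(X_k)^r\big)^{1/r}.$$

This applies to every finite part of our sequence. We also use three standard facts.

- *Szegő's theorem* [17]. For $s>0$, the covariance of $(X_1,\dots,X_n)$ has at least $(|\{S>s\}|/2\pi-o(1))n$ eigenvalues above $s$.
- *Small balls.* If the covariance of a Gaussian vector $Z\in\mathbb R^n$ has at least $an$ eigenvalues that are at least $v$, then for all $z$ and $c<a/e$,
$$\mathbb P(\|Z-z\|_2^2\le cvn)\le(ec/a)^{an/2}.\tag{3}$$
- *The Cameron–Martin formula.* If $h$ is real and $\|h\|_S^2:=\frac1{2\pi}\int|\hat h|^2/S<\infty$, then there is a random variable $Z_h\sim\mathcal N(0,\|h\|_S^2)$ such that, for nonnegative measurable $\Psi$ and real $t$,
$$\mathbb E\Psi(X)=\mathbb E\big[\Psi(X+th)\,e^{-tZ_h-t^2\|h\|_S^2/2}\big].\tag{4}$$

### 2.4. Green functions

A *slit set* is a closed set $E\subset\mathbb R\setminus\{0\}$ that is a finite union of nondegenerate intervals and has bounded complement in $\mathbb R$. Let $g_E(z,w)$ be the Green function of $\mathbb C\setminus E$, extended by zero on $E$, and put $g_E(z)=g_E(z,0)$. Then

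$$g_E(z)=\int_E\log|1-s/z|\,d\nu_E(s),\tag{5}$$

where $\nu_E$ is a probability measure with support $E$ and finite logarithmic moment. Indeed, the map $z\mapsto1/z$ turns (5) into the usual formula for a Green function in terms of the equilibrium measure [18].

For $E=\{|x|\ge1\}$ we write $g_*$. Explicitly,

$$g_*(z)=\log\left|\frac{1+\sqrt{1-z^2}}{z}\right|,\qquad |\{x\in\mathbb R:g_*(x)>s\}|=2\operatorname{sech}s,\qquad\int_{\mathbb R}g_*=\pi .\tag{6}$$

## 3. Signal recovery from saturated samples

### 3.1. Two limits on every decoder

**Lemma 1.**

*(a) If $p(G)<\mu$, then $D(G',\Delta)\ge D(G,0)>0$ for all $G'\le G$ and all $\Delta$.*

*(b) There is $c>0$, depending only on $S$, such that $D(G,\Delta)\ge c\min\{\Delta,1\}^2$ for all $G$ and $\Delta$.*

**Proof.** By martingale convergence, sliding-window decoders approach the optimal error. It therefore suffices to bound from below, uniformly for large $n$, the error per sample in estimating $X_1,\dots,X_n$ from their own $n$ observations.

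(a) The first inequality holds because the quantized samples are functions of the clipped ones. Choose $s,a>0$ with $|\{S>s\}|/2\pi\ge p+3a$. By ergodicity, with probability tending to one at most $(p+a)n$ samples are unsaturated.

Fix one of the at most $3^n$ signed saturation patterns with this property. For this pattern, the estimate is a function of a fixed set of at most $(p+a)n$ coordinates. Conditioning on those coordinates changes the covariance by a matrix of rank at most $(p+a)n$, so at least $an$ eigenvalues remain above $s$. By (3) and a union bound, the total squared error is at most $csn$ with probability at most $3^n(ec/a)^{an/2}+o(1)$. This tends to zero for small $c$.

(b) Let $X'_k=X_k+\Delta Z_k$, with independent standard Gaussian $Z_k$. For some $s,a>0$ depending only on $S$, the conditional covariance of the block $X$ given the block $X'$ has at least $an$ eigenvalues that are at least $\min\{s,\Delta^2\}/2$.

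The cell indices of $X_k$ and $X_k'$ differ by at most $|Z_k|+1$. With probability tending to one, these differences sum to at most $2n$. The output then belongs to a list determined by $X'$, of size at most $2^n\binom{3n}{n}\le16^n$. Apply (3) conditionally on $X'$ and take a union bound over the list. □

### 3.2. Saturation rejection

Suppose that $S$ has a guard band and that $\Delta<1$. The rejection decoder chooses any real $f\in\mathcal B$ with

$$|f_n-Y_n|\le\Delta/2\qquad(n\in\Gamma).\tag{7}$$

It outputs $f_0$, truncated to $[-K,K]$ with $K=\log(1/\Delta)$. Its accuracy is controlled by the following quantity.

**Definition 1.** The *amplification* of $\Gamma\subset\mathbb Z$ is
$$A(\Gamma)=\sup\{|f_0|:f\in\mathcal B,\ |f_n|\le1\text{ for all }n\in\Gamma\}.$$

Probabilities involving $A$ may be read as outer probabilities.

**Lemma 2.** *Suppose that $\mathbb P(A(\Gamma)>t)\le Ct^{-\kappa}$ for some $\kappa>0$ and all $t>0$. Then $D(G,0)=0$. The mean-square error of rejection, and hence $D(G,\Delta)$, is $O(\Delta^2)$ if $\kappa>2$ and $O(\Delta^\kappa\log^2(1/\Delta))$ if $\kappa<2$.*

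**Proof.** Since $X$ satisfies (7), every choice of $f$ has $|f_0-X_0|\le A\Delta$. After truncation, the error is at most
$$\min\{A\Delta,2K\}+(|X_0|-K)_+ .$$
The second term has mean square smaller than every power of $\Delta$. Integrating the tail of $A$ bounds the first term as claimed.

A conditionally independent copy of $X$ given $Y$ is a measurable randomized choice in (7), and randomization cannot improve on the conditional mean. This gives the bound on $D$. Finally, two elements of $\mathcal B$ that agree on $\Gamma$ agree at $0$ whenever $A<\infty$, so $D(G,0)=0$. □

### 3.3. The limits of saturation consistency

We now show that a stretch with too few unsaturated samples defeats every decoder. The first step is to hide a bandlimited function in that stretch. We use a Kaiser-type window with prescribed zeros.

**Lemma 3.** *Let $0<b<1$ and $L\ge2$, and let $T\subset(-L,L)\setminus\{0\}$ be finite. There is an entire function $f$ of exponential type at most $\pi b$, real and bounded on $\mathbb R$, such that*
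$$|f(x)|\le e^{C\sqrt L}\quad\text{for }x\in T\text{ and for real }|x|\ge L,$$
$$|f(0)|\ge\tfrac14\exp\Big(\pi bL-\sum_{t\in T}g_*(t/L)\Big)-e^{C\sqrt L}.$$
*The constant $C$ is absolute.*

**Proof.** Let $E=\{x\in\mathbb R:|x|\ge L\}$. On $\mathbb C\setminus E$, let $\lambda(z)=\sqrt{L^2-z^2}$ have positive real part. Then $w(z)=z/(L+\lambda(z))$ maps this domain onto the unit disc. Put

$$H(z)=\Big(\frac L{L+\lambda(z)}\Big)^2e^{\pi b\lambda(z)}\prod_{t\in T}\frac{w(z)-w(t)}{1-w(t)w(z)} .$$

The product has modulus at most one, and the first factor has modulus at most $\min\{1,L^2/|z|^2\}$. Also $\operatorname{Re}\lambda(z)\le L+|\operatorname{Im}z|$.

Write $d=\operatorname{dist}(z,E)$. We have $|\lambda'|^2\le1+L/d$, and $\operatorname{Re}\lambda$ vanishes on $E$. Hence $\operatorname{Re}\lambda\le C\sqrt L$ when $d\le2$. In that region $|H(z)|\le e^{C\sqrt L}(1+|z|)^{-2}$, after increasing $C$.

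Take a smooth cutoff $\chi$ with bounded gradient that vanishes for $d\le1$ and equals one for $d\ge2$. Define

$$f(z)=\chi(z)H(z)-\frac1\pi\iint\frac{H(\zeta)\,\bar\partial\chi(\zeta)}{z-\zeta}\,d^2\zeta .$$

Then $\bar\partial f=0$, and the integral term is bounded everywhere by $e^{C\sqrt L}$. Thus $f$ has the required type and is bounded on $\mathbb R$. Moreover, $\chi H$ vanishes on $T\cup E$, while
$$|H(0)|=\tfrac14\exp\Big(\pi bL-\sum_{t\in T}g_*(t/L)\Big).$$
Since $H(0)$ is real, replacing $f$ by $(f(z)+\overline{f(\bar z)})/2$ completes the proof. □

For an integer $L$, let $J=\{-L+1,\dots,L\}$ and $g_n=g_*((n-\frac12)/L)$. Define the weighted deficit of unsaturated samples by

$$W_L(G)=\pi\beta L-\sum_{n\in J}g_n\mathbf 1\{|X_n|<G\}.\tag{8}$$

**Proposition 1.** *Suppose that $S$ is bounded away from zero on compact subsets of $(-\pi\beta,\pi\beta)$. Let $0<G_1<G_2$ and $a,I>0$, and suppose that*
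$$\mathbb P(W_L(G_2)\ge aL)\ge e^{-IL}\tag{9}$$
*for all large $L$. Then $D(G,\Delta)\ge\Delta^{I/a+o(1)}$ as $\Delta\to0$, uniformly for $G\le G_1$.*

**Proof.** We move the signal along a hidden function and show that the output changes only a few times. Fix a small $\eta>0$ and put

$$L=\Big\lceil\frac{\log(1/\Delta)}{a-7\eta}\Big\rceil,\qquad N=\lceil\Delta^{-\eta}\rceil,\qquad t_0=\frac{G_2-G_1}{8L}.$$

*Step 1: hidden directions.* Call $T\subset J$ *thin* if $\pi\beta L-\sum_{n\in T}g_n\ge aL$. For such $T$, apply Lemma 3 to $T-\frac12$ with $b=\beta-2\eta$. The sequence $(f\varphi_\eta)(n-\frac12)$ has $\ell_2$ norm at least $|f(0)|$, by the sampling theorem. Normalize it to a unit vector $h_T$. Since $7>2\pi$, for small $\Delta$ we have

$$|h_T(n)|\le\Delta\,|\varphi_\eta(n-\tfrac12)|\qquad(n\in T\text{ or }n\notin J).\tag{10}$$

In particular, $\sum_{n\in J}h_T(n)^2\ge\frac12$. The spectrum of $h_T$ lies in $|\omega|\le\pi(\beta-\eta)$, so $\|h_T\|_S\le C_\eta$.

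*Step 2: a favorable event.* Choose $\tau$ uniformly from $[G_1,G_2]$. For any values of $X$, with probability at least $\frac12$,

$$\big||X_n|-\tau\big|>t_0\qquad\text{for all }n\in J.\tag{11}$$

We can therefore fix $\tau$ so that (11) and $W_L(G_2)\ge aL$ hold together with probability at least $e^{-IL}/2$.

Remove two exceptional events. The first is that $|Z_{h_T}|>L$ for some thin $T$, which has probability at most $2\cdot4^Le^{-cL^2}$. The second is that, for some $|n|>N$, the sample $X_n$ lies within $\Delta|\varphi_\eta(n-\frac12)|$ of a threshold of $Q$. There are $O(1/\Delta)$ thresholds, so this has probability $O(N^{-k})$ for every $k$. The remaining event $\mathcal A$ has probability at least $e^{-IL}/4$.

*Step 3: few outputs.* Let $T(x)=\{n\in J:|x_n|<\tau\}$. On $\mathcal A$, the set $T=T(X)$ is thin. Consider $X+th_T$ for $0\le t\le t_0$.

By (11), $T(X+th_T)=T$, and the samples in $J\setminus T$ remain saturated with unchanged signs. The outputs with $|n|>N$ do not change. By (10), each other output changes at most once. Thus the entire output is constant on each of at most $2N+2$ intervals of $t$.

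Let $\operatorname{err}(x)$ be the total squared error on $J$ of the optimal decoder at input $x$. On an interval of length $\ell$ with constant output, the integral of $\operatorname{err}(X+th_T)$ is at least $\ell^3/24$. By convexity, on $\mathcal A$,

$$\frac1{t_0}\int_0^{t_0}\operatorname{err}(X+th_T)\,dt\ge\frac{t_0^2}{24(2N+2)^2}.$$

*Step 4: averaging.* By stationarity,
$$2L\,D(G,\Delta)\ge\sum_{T\text{ thin}}\mathbb E\big[\mathbf 1\{T(X)=T\}\operatorname{err}(X)\big].$$
Apply (4) with $h_T$ to the term indexed by $T$, average over $t\in[0,t_0]$, and restrict the expectation to $\mathcal A\cap\{T(X)=T\}$. On this event the density in (4) is bounded below, because $t_0L$ is constant. Hence

$$2L\,D(G,\Delta)\ge c\,\mathbb P(\mathcal A)\,t_0^2N^{-2}.$$

It follows that $D(G,\Delta)\ge\Delta^{I/(a-7\eta)+2\eta+o(1)}$. Let $\eta\to0$. □

## 4. Random saturation patterns and effective density

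Proposition 1 involves only one shape of deficit, the Green function of a centered interval. In this section we show that no other shape leads to a worse exponent.

### 4.1. The centered interval is extremal

Call $\psi:[0,\infty)\to[0,\infty)$ *admissible* if it is concave, nondecreasing, and 1-Lipschitz, with $\psi(0)=0$.

**Definition 2.** The *effective density of order $\kappa>0$* associated with $\psi$ is

$$\rho_\psi(\kappa)=\frac2\pi\int_0^\infty\psi'(\kappa s)\operatorname{sech}s\,ds=\frac2{\pi\kappa}\int_0^\infty\psi(\kappa s)\operatorname{sech}s\tanh s\,ds.\tag{12}$$

It is continuous and nonincreasing in $\kappa$, and $\rho_\psi(0+)=\psi'(0+)\le1$.

**Lemma 4.** *For every slit set $E$, admissible $\psi$, and $\kappa>0$,*
$$\int_{\mathbb R}\psi(\kappa g_E)\ge\kappa\rho_\psi(\kappa)\int_{\mathbb R}g_E .$$
*Equality holds for $g_E=g_*$.*

**Proof.** The equality follows from (6). The function $\psi(\kappa\,\cdot)$ is a nonnegative mixture of the identity and the functions $\min\{\cdot,a\}$, $a>0$. It therefore suffices to prove that

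$$\int\min\{g_E,a\}\ge\frac2\pi\arctan(\sinh a)\int g_E.\tag{13}$$

Let $\nu_\pm>0$ be the masses that $\nu_E$ gives to the two half-lines, and put $y_0=\pi(\nu_--\nu_+)/2$. In the upper half-plane, define
$$\Theta(z)=iy_0+\int\log(1-s/z)\,d\nu_E(s).$$
The argument of $1-s/z$ lies in $(0,\pi)$ for $s>0$ and in $(-\pi,0)$ for $s<0$. Thus $|\operatorname{Im}\Theta|<\pi/2$, while $\operatorname{Re}\Theta=g_E>0$. Also $\Theta(iy)\to iy_0$ as $y\to\infty$, and $|y_0|<\pi/2$.

Let $c_a$ denote truncation to $[-a,a]$. Its harmonic extension from both edges of the strip $|y|<\pi/2$ is

$$U(x+iy)=\int_{\mathbb R}c_a(x+s)\,\frac{\cos y\cosh s}{\pi(\sinh^2s+\cos^2y)}\,ds .$$

The kernel is an even probability density. Hence $U(iy)=0$, and $U(x+iy)\le\min\{x,a\}$ for $x\ge0$. Furthermore,

$$\partial_xU(iy_0)=\frac2\pi\arctan\frac{\sinh a}{\cos y_0}\ge\frac2\pi\arctan(\sinh a).$$

The bounded harmonic function $U\circ\Theta$ is at most $\min\{g_E,a\}$. It is therefore at most the Poisson integral of the boundary values of $\min\{g_E,a\}$, and so
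$$\limsup_{y\to\infty}\pi y\,U(\Theta(iy))\le\int\min\{g_E,a\}.$$
The positive harmonic function $g_E$ dominates the Poisson integral of its boundary values, so $\liminf\pi y\,g_E(iy)\ge\int g_E$. Finally, $U(\Theta(iy))/g_E(iy)\to\partial_xU(iy_0)$. These facts give (13). □

### 4.2. Effective density controls amplification

**Proposition 2.** *Let $\Gamma$ be a stationary random subset of $\mathbb Z$, and let $\psi$ be admissible. Suppose that, for every $R>0$ and continuous $g\ge0$ on $[-R,R]$,*

$$\limsup_{v\to\infty}\frac1v\log\mathbb E\exp\Big(-\sum_{n\in\Gamma,\,|n|<Rv}g(n/v)\Big)\le-\int_{-R}^R\psi(g).\tag{14}$$

*If $\rho_\psi(\kappa)>\beta$, then $\mathbb P(A(\Gamma)>t)\le Ct^{-\kappa}$ for all $t>0$.*

**Proof.** Choose $\kappa'>\kappa$ and $\eta>0$ such that
$$b:=\beta+3\eta<\rho_\psi(\kappa'),\qquad\kappa'(1-15\eta)>\kappa .$$
Put $R=\lceil1/\eta\rceil$. Since $\beta+\eta<1$, the oversampling formula gives $c_0>0$ with $\sup_{\mathbb Z}|F|\ge c_0\sup_{\mathbb R}|F|$ for every $F$ of type $\pi(\beta+\eta)$ that is bounded on $\mathbb R$.

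For a positive integer $v$, let $\Gamma_v=\Gamma\cap(-Rv,Rv)$. Let $\mathcal E_v$ be the event that some entire $F$ satisfies

$$|F(z)|\le e^{\pi b|\operatorname{Im}z|},\qquad|F(0)|\ge c_0,\qquad|F|\le e^{-v}\ \text{ on }\Gamma_v\cup\{x\in\mathbb R:|x|\ge Rv\}.$$

This event depends only on $\Gamma_v$. The first three steps prove that

$$\mathbb P(\mathcal E_v)\le Ce^{-\kappa v}.\tag{15}$$

*Step 1: each sample supplies a zero or a slit.* Suppose that $\mathcal E_v$ holds with $v$ large, so that $0\notin\Gamma_v$. Consider $n\in\Gamma_v$.

If $F$ has a zero in $|z-n|<\frac14$, choose one and call it $z_n$. Otherwise $1-\log|F|$ is positive and harmonic in that disc. Harnack's inequality then gives
$$\log|F|\le1-(1-\eta)v\qquad\text{on }I_n=[n-\eta/8,\,n+\eta/8].$$
Let $E$ be the union of these intervals and $\{|x|\ge Rv\}$.

The function
$$M(z)=\pi|\operatorname{Im}z|+\int_{\mathbb R\setminus E}g_E(z,x)\,dx$$
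is harmonic off $E$, because the Laplacians of its two terms cancel. Thus
$$\log|F(z)|+\sum_ng_E(z,z_n)-bM(z)$$
is subharmonic and bounded above off $E$. Its upper limits on $E$ are at most $1-(1-\eta)v$. The extended maximum principle [18], evaluated at $0$, gives

$$\sum_ng_E(z_n)\le b\int g_E-(1-\eta)v+O(1).\tag{16}$$

*Step 2: smoothing.* For $n\in\Gamma_v$, let $\alpha_n$ be the point mass at $z_n$ or the uniform probability measure on $I_n$, as appropriate. Since $g_E$ vanishes on $E$, the left side of (16) equals $\sum_{n\in\Gamma_v}\int g_E\,d\alpha_n$.

Every $z_n$ is at distance at least $\frac12$ from $E\cup\{0\}$, and the logarithm is locally integrable. Consequently, for $s\in E\cup\{0\}$,
$$\Big|\int\log|z-s|\,d\alpha_n(z)-\log|n+i-s|\Big|\le\frac{C_\eta}{1+|n-s|}.$$
By (5), the left side of (16) differs from $\sum_{n\in\Gamma_v}g_E(n+i)$ by $O(\log v)$.

Raising the height from $1$ to $\eta v$ increases this sum by at most
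$$\sup_s\sum_{n\in\mathbb Z}\frac12\log\frac{(n-s)^2+\eta^2v^2}{(n-s)^2+1}\le\pi\eta v+\log v .$$
Write $g(z)=g_E(vz)$ and $g^\eta(x)=g(x+i\eta)$. For large $v$ we obtain

$$\sum_{n\in\Gamma_v}g^\eta(n/v)\le v\Big(b\int g-1+5\eta\Big).\tag{17}$$

*Step 3: finitely many tests suffice.* Let $\mathcal G$ be the class of Green functions of slit sets containing $\{|x|\ge R\}$. Our $g$ belongs to $\mathcal G$. Domain monotonicity and (5) show that every $g\in\mathcal G$ satisfies
$$0\le g(z)\le g_*(z/R),\qquad|(g^\eta)'|\le1/\eta,\qquad\|g-g^\eta\|_{L^1(\mathbb R)}\le2\pi\eta .$$

By the Arzelà–Ascoli theorem, there is a finite subset $\mathcal G_0\subset\mathcal G$, independent of $v$, with the following property. Each $g\in\mathcal G$ has a partner $\tilde g\in\mathcal G_0$ with $|g^\eta-\tilde g^\eta|\le\eta/R$ on $[-R,R]$ and $|\int g-\int\tilde g|\le\eta$. Thus, on $\mathcal E_v$, some $\tilde g\in\mathcal G_0$ satisfies (17) with $8\eta$ in place of $5\eta$.

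For fixed $\tilde g$, Markov's inequality and (14) bound the probability of this by
$$\exp\Big\{v\Big(\kappa'b\int\tilde g-\kappa'(1-8\eta)-\int_{-R}^R\psi(\kappa'\tilde g^\eta)+o(1)\Big)\Big\}.$$
Lemma 4 and the Lipschitz property give
$$\int_{-R}^R\psi(\kappa'\tilde g^\eta)\ge\kappa'b\int\tilde g-2\pi\eta\kappa' .$$
The probability is therefore at most $e^{-\kappa'(1-15\eta)v+o(v)}$. Summing over $\mathcal G_0$ proves (15).

*Step 4: localization.* Suppose that $A(\Gamma)>t$. After removing the modulation, there is $f$ of type $\pi\beta$ and polynomial growth with $|f(0)|>t$ and $|f|\le1$ on $\Gamma$. Let $F_1=f\varphi_\eta$, and let $m$ maximize $|F_1|$ over $\mathbb Z$.

Fix $k>1/\kappa$. There is $C_k$ with $|\varphi_\eta(m+n)\varphi_\eta(n)|\le C_k(1+|m|)^{-k}$ for all $m,n$. For large $t$, put $v=\lfloor\log(t(1+|m|)^k/C_k)\rfloor$ and

$$F(z)=\frac{F_1(m+z)}{\sup_{\mathbb R}|F_1|}\,\varphi_\eta(z)\Big(\frac{\sin(\pi\eta z/v)}{\pi\eta z/v}\Big)^v .$$

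This function has type at most $\pi b$, is bounded by one on $\mathbb R$, and has $|F(0)|\ge c_0$. It is at most $e^{-v}$ in modulus on $\Gamma-m$, and at most $\pi^{-v}$ for real $|x|\ge Rv$. Hence $\mathcal E_v$ holds for $\Gamma-m$. By stationarity and (15),
$$\mathbb P(A>t)\le Ct^{-\kappa}\sum_{m\in\mathbb Z}(1+|m|)^{-k\kappa}.$$
The sum converges, and increasing $C$ covers the remaining values of $t$. □

### 4.3. Gaussian saturation patterns

We return to $\Gamma=\{n:|X_n|<G\}$. By Theorem 1, condition (14) always holds with the admissible function

$$\underline\psi(\theta)=-\frac1r\log(q+pe^{-r\theta}).\tag{18}$$

Here $\rho_{\underline\psi}(0+)=p$. Substituting $x=e^{-s}$ in (12) gives

$$1-\rho_{\underline\psi}(2)=\frac4\pi\int_0^1\frac{q\,dx}{(q+px^{2r})(1+x^2)}\le\frac4\pi\int_0^\infty\frac{q\,dx}{q+px^{2r}}=\frac{2(q/p)^{1/(2r)}}{r\sin(\pi/2r)} .\tag{19}$$

For continuous spectra we can identify the best function in (14).

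**Lemma 5.** *Suppose that $S$ is continuous on the circle and $S(0)>0$.*

*(a) The limit $\psi_G$ in (1) exists, is admissible, and is continuous in $G$. With $\psi=\psi_G$, condition (14) holds with a limit and with equality.*

*(b) The function $\rho_G(\kappa):=\rho_{\psi_G}(\kappa)$ decreases strictly from $p$ to $0$ as $\kappa$ runs through $(0,\infty)$. It is continuous and strictly increasing in $G$.*

**Proof.** (a) First consider a stationary $m$-dependent set $\Gamma'$. Put
$$\psi_\ell(\theta)=-\ell^{-1}\log\mathbb E e^{-\theta|\Gamma'\cap[1,\ell]|}.$$
Cut the integers into blocks of length $\ell$ separated by gaps of length $m$, and freeze $g$ on each block. The blocks are independent, so every limit point of the expression in (14) is within $O(m/\ell)$ of $-\int\psi_\ell(g)$. Taking $g$ constant shows that $\psi_\ell$ converges. Letting $\ell\to\infty$ then proves the limit formula for $\Gamma'$.

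Now write $X$ as white noise filtered by $\sqrt S$. Approximate $\sqrt S$ uniformly within $\delta^2$ by a real even trigonometric polynomial. Filtering the same noise by this polynomial gives an $m$-dependent sequence $X'$, and $V=X-X'$ has spectral density at most $\delta^4$.

Let $\Gamma'=\{k:|X_k'|<G'\}$, where $|G'-G|\le\delta$. Among $n$ consecutive indices, the number $N_n$ at which $\Gamma$ and $\Gamma'$ differ satisfies
$$N_n\le\#\{k:||X_k|-G|\le2\delta\}+\delta^{-2}\sum_kV_k^2 .$$
At parameter $\theta$, the two terms have exponential moments at most $(1+C\delta e^{r\theta})^{n/r}$, by Theorem 1, and $(1-2\theta\delta^2)^{-n/2}$. By Cauchy–Schwarz, for each fixed $\theta>0$,

$$\sup_n\frac1n\log\mathbb Ee^{\theta N_n}\to0\qquad(\delta\to0).\tag{20}$$

Let $\Sigma,\Sigma'$ be the sums of the same weights from $[0,K]$ over $\Gamma,\Gamma'$ within these indices. For $u>1$, Hölder's inequality gives
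$$\big|\log\mathbb Ee^{-\Sigma}-\log\mathbb Ee^{-\Sigma'}\big|\le\frac{Kn}u+\frac1u\log\mathbb Ee^{uKN_n}.$$
Let $\delta\to0$ and then $u\to\infty$. By (20), the limit formulas pass from $\Gamma'$ to $\Gamma$. Since $G'$ was allowed to vary, continuity in $G$ follows as well. Admissibility is inherited from the finite expressions in (1).

(b) By (18) and Jensen's inequality, $\underline\psi(\theta)\le\psi_G(\theta)\le p\theta$. Hence $\psi_G'(0+)=p$.

Next, fix a real bandlimited Schwartz function $w$ with $w\ge1$ on $[0,1]$, and let $h_k=Kw(k/n)$. Since $S$ is bounded away from zero near the origin, $\|h\|_S^2\le CK^2n$ for large $n$. Formula (4) and Jensen's inequality give
$$\psi_G(\theta)\le\theta\,\mathbb P(X_0<G-K)+CK^2 .$$
As $K$ is arbitrary, $\psi_G'(\infty)=0$. The first formula in (12) now gives the claims about $\kappa$.

If $G'>G$, then $\psi_{G'}\ge\psi_G$. The inequality is strict for small positive arguments, since $p(G')>p(G)$. The second formula in (12) gives the claims about $G$. □

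## 5. How much should a converter saturate?

### 5.1. The optimal saturation rate

Let $D_B=\inf_{G>0}D(G,2G/(2^B-2))$. Call levels $G_B$ *near-optimal* if their errors are within a constant factor of $D_B$.

**Theorem 2.** *Let $X$ be a unit-variance stationary Gaussian sequence with bounded spectral density $S$.*

*(a) Suppose that $S$ has a guard band $\varepsilon$. Then rejection has mean-square error $O(\Delta^2)$ at every level for which*
$$\frac q{1-q}<\Big(\frac{\varepsilon r}2\sin\frac\pi{2r}\Big)^{2r}.\tag{21}$$
*Moreover, $D_B\asymp4^{-B}$, and near-optimal levels satisfy $\liminf q(G_B)>0$.*

*(b) Suppose that $S>0$ almost everywhere. Then $4^BD_B\to\infty$, and near-optimal levels satisfy $q(G_B)\to0$.*

**Proof.** Decoding each sample separately shows that $D_B\to0$. In both cases, Lemma 1(a) then gives $\liminf p(G_B)\ge\mu>0$.

(a) By (19), condition (21) implies $\rho_{\underline\psi}(2)>\beta$. The same inequality therefore holds at some $\kappa>2$. Proposition 2 and Lemma 2 prove the first claim.

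Fixing one such level gives $D_B\le C4^{-B}$. Lemma 1(b) now forces $G_B$ to be bounded, so $q(G_B)$ stays away from zero. Since $G_B$ also stays away from zero, the same lemma gives $D_B\ge c4^{-B}$.

(b) Here $\mu=1$, so $G_B\to\infty$. By Lemma 1(b), $4^BD_B\ge c\min\{G_B^2,4^B\}\to\infty$. □

For example, a flat low-pass signal oversampled by a factor of two has $\varepsilon=\frac12$ and $r=2$. Condition (21) allows every saturation rate below $1/65$. The rule of thumb reported in [3] allows 63 samples per million.

### 5.2. The exact error exponent

**Theorem 3.** *Let $S$ be continuous and positive exactly on $(-\pi\beta,\pi\beta)$, where $0<\beta<1$. There are unique levels $0<G_0<G_c<\infty$ with*
$$p(G_0)=\beta,\qquad\rho_{G_c}(2)=\beta .$$
*For $G>G_0$, let $\kappa(G)$ be the unique positive solution of (2). For $G\le G_0$, let $\kappa(G)=0$. Then, for every $G>0$,*

$$\lim_{\Delta\to0}\frac{\log D(G,\Delta)}{\log\Delta}=\min\{2,\kappa(G)\},\tag{22}$$

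*and rejection attains this exponent. The three open regimes are as follows.*

| Level | Clipped samples determine $X$ | Optimal error as $\Delta\to0$ |
|---|---|---|
| $G<G_0$ | no | bounded away from zero |
| $G_0<G<G_c$ | yes | $\Delta^{\kappa(G)+o(1)}$, with $0<\kappa(G)<2$ |
| $G>G_c$ | yes | of order $\Delta^2$ |

*Near-optimal levels satisfy $G_c\le\liminf G_B\le\limsup G_B<\infty$.*

**Proof.** By Lemma 5, $\rho_G(2)$ is continuous and strictly increasing in $G$, and $\rho_{G_0}(2)<\beta$. By (19), it tends to one as $G\to\infty$. This gives $G_c$. The same lemma shows that $\kappa(G)$ is well defined and crosses the value $2$ exactly at $G_c$.

For $0<\kappa<\kappa(G)$, Proposition 2 applies with $\psi_G$. Lemma 2 gives all the upper bounds for $G>G_0$, together with exact recovery from clipped samples. For $G\le G_0$, the truncated decoder has error $O(\log^2(1/\Delta))$, which suffices for (22). Lemma 1 gives the error floor for $G<G_0$ and the lower bound $c\Delta^2$.

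For the remaining lower bound, fix a level $G_1$ and $\kappa>\kappa(G_1)$. By continuity, there is $G_2>G_1$ with $\rho_{G_2}(\kappa)<\beta$. Write $W_L=W_L(G_2)$. Lemma 5 and the equality case of Lemma 4 give, for $\theta>0$,

$$\Lambda(\theta):=\lim_{L\to\infty}\frac1L\log\mathbb Ee^{\theta W_L}=\pi\theta\big(\beta-\rho_{G_2}(\theta)\big).$$

The singularity of $g_*$ causes no difficulty here: truncating it at height $K$ changes $W_L/L$ by at most $\int(g_*-K)_++o(1)$.

The function $\Lambda$ is convex, with $\Lambda(0+)=0$ and $\Lambda(\kappa)>0$. It is smooth on $(0,\infty)$, as the substitution $u=\theta s$ in (12) shows. Hence $a_0:=\Lambda'(\kappa)>0$. Under the law tilted by $e^{\kappa W_L}$, Chernoff's bound shows that $W_L/L\to a_0$ in probability. Undoing the tilt gives, for $\delta>0$,

$$\mathbb P\big(W_L\ge(a_0-\delta)L\big)\ge\exp\{L(\Lambda(\kappa)-\kappa(a_0+\delta)-o(1))\}.$$

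Choose $\delta<a_0$ with $2\kappa\delta<\Lambda(\kappa)$. Then (9) holds with $a=a_0-\delta$ and $I=\kappa a$. Proposition 1 yields

$$D(G,\Delta)\ge\Delta^{\kappa+o(1)}\qquad\text{uniformly for }G\le G_1.\tag{23}$$

Letting $\kappa\downarrow\kappa(G_1)$ completes the proof of (22).

Finally, the proof of Theorem 2 shows that near-optimal levels are bounded and have $\Delta\asymp2^{-B}$. If $G_1<G_c$, then (23) holds with some $\kappa<2$. Since $D_B\asymp4^{-B}$, this rules out $G_B\le G_1$ for large $B$. □

### 5.3. A square law for narrow guard bands

The ideal flat spectrum is discontinuous, so Theorem 3 does not apply to it. Propositions 1 and 2 do apply, and they locate its transition explicitly when the guard band is narrow.

**Theorem 4.** *Let $S=1/\beta$ on $[-\pi\beta,\pi\beta]$ and $S=0$ elsewhere, with $\beta=1-\varepsilon\in(0,1)$. The clipped samples determine $X$ if $q<\varepsilon$ and do not if $q>\varepsilon$. For every $\eta\in(0,1)$ and all sufficiently small $\varepsilon$, the following hold.*

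*(a) If $q\le(1-\eta)\varepsilon^2/4$, then $D(G,\Delta)\asymp\Delta^2$, and rejection attains this order.*

*(b) If $q\ge(1+\eta)\varepsilon^2/4$, then there is $c>0$ such that $D(G,\Delta)\ge\Delta^{2-c}$ for all small $\Delta$.*

**Proof.** If $q<\varepsilon$, then $\rho_{\underline\psi}(0+)>\beta$, so Proposition 2 and Lemma 2 give exact recovery. If $q>\varepsilon$, Lemma 1(a) applies. For (a), note that $r=1/(1-\varepsilon)$, so the right side of (21) is $(1+o(1))\varepsilon^2/4$. The matching lower bound is Lemma 1(b).

For (b), define $G_1$ by $q(G_1)=(1+\eta)\varepsilon^2/4$, so that $G_1^2\asymp\log(1/\varepsilon)$. Put
$$G_2=G_1+G_1^{-2},\qquad G_3=G_1+2G_1^{-2},\qquad q_3=q(G_3),\qquad p_3=1-q_3 .$$
Then $q_3\sim q(G_1)$ as $\varepsilon\to0$. By Proposition 1, it suffices to prove (9) with $I<2a$.

Write $X=\beta^{-1/2}\Pi\xi$, where $\xi$ is standard white noise and $\Pi$ projects onto the band. Define a new law $\widetilde{\mathbb P}$ by multiplying the density of each $\xi_n$, $n\in J$, by
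$$\frac{\exp(2g_n\mathbf 1\{|\xi_n|\ge G_3\})}{p_3+q_3e^{2g_n}} .$$
The $\xi_n$ remain independent and symmetric, with variances $O(G_1^2)$. Moreover,
$$\widetilde{\mathbb P}(|\xi_n|\ge G_3)=\sigma(g_n),\qquad\sigma(s)=\frac{q_3e^{2s}}{p_3+q_3e^{2s}} .$$

Set $m=\int_{-1}^1g_*\,\sigma(g_*)$ and $\ell=\int_{-1}^1\log(p_3+q_3e^{2g_*})$. By (6),

$$\ell=8\int_0^1\frac{q_3\,dx}{(q_3+p_3x^2)(1+x^2)}\sim4\pi\sqrt{q_3}\sim2\pi\varepsilon\sqrt{1+\eta}.$$

Also $\int_{-1}^1\sigma(g_*)\le\ell/2$, so $m=O(\sqrt\varepsilon)$ by Cauchy–Schwarz. By independence, as $L\to\infty$,

$$\frac1L\log\frac{d\widetilde{\mathbb P}}{d\mathbb P}\to I_0:=2m-\ell\ge0\qquad\text{in }\widetilde{\mathbb P}\text{-probability}.\tag{24}$$

We next transfer the large values of $\xi$ to $X$. Write $X_n=\sqrt\beta\,\xi_n+V_n$. The variable $V_n$ is independent of $\xi_n$, and its coefficients have squared sum $\varepsilon$. Under $\widetilde{\mathbb P}$ it is centered with variance $O(\varepsilon G_1^2)$. For small $\varepsilon$ we have $\sqrt\beta\,G_3\ge G_2+G_1^{-2}/2$, so Chebyshev's inequality gives
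$$\widetilde{\mathbb P}(|X_n|\ge G_2)\ge(1-C\varepsilon G_1^6)\,\sigma(g_n).$$
Therefore
$$\liminf_{L\to\infty}\frac{\widetilde{\mathbb E}W_L(G_2)}L\ge a_0:=-\pi\varepsilon+(1-C\varepsilon G_1^6)m .$$
For small $\varepsilon$,
$$2a_0-I_0=2\pi\varepsilon\big(\sqrt{1+\eta}-1+o(1)\big)>0 .$$

Choose $0<a<a_0$ and $I>I_0$ with $I<2a$. Since $W_L\le\pi L$, the event $W_L(G_2)\ge aL$ has $\widetilde{\mathbb P}$-probability bounded away from zero. By (24), its $\mathbb P$-probability is at least $e^{-IL}$ for large $L$. This is (9). □

## 6. Discussion

These results separate two effects that appear together in [3]. Spectral redundancy is enough to make a positive saturation rate optimal. Democracy determines how much of the redundancy can be spent.

For comparison, consider an $M\times\beta M$ matrix with independent Gaussian entries. For each fixed $p>\beta$, with high probability every set of $pM$ rows has a bounded condition number [19]. Rejection is then stable at every saturation rate below the redundancy $\varepsilon=1-\beta$. For uniform samples of a flat low-pass signal with small $\varepsilon$, the corresponding limit is only about $\varepsilon^2/4$, whatever the decoder.

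The results also bear on the choice between rejection and consistency, which [3] compared experimentally for CS. In the setting of Theorem 3, no use of the saturated samples improves the error exponent, and above $G_c$ the possible gain is at most a constant factor.

Several questions remain. Theorem 2 does not cover spectra that vanish on a set of positive measure but on no arc. Formula (22) is not proved for multiband or discontinuous spectra, and we have not decided whether recovery is stable at $G_c$ itself. All of our statements concern fine quantization without analog noise. They bound the optimal saturation rate away from zero but do not identify its limiting value.

## References

[1] G. Gray, G. Zeoli, Quantization and saturation noise due to analog-to-digital conversion, IEEE Trans. Aerosp. Electron. Syst. 7 (1971) 222–223.

[2] D. Hui, D. Neuhoff, Asymptotic analysis of optimal fixed-rate uniform scalar quantization, IEEE Trans. Inform. Theory 47 (2001) 957–977.

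[3] J. Laska, P. Boufounos, M. Davenport, R. Baraniuk, Democracy in action: Quantization, saturation, and compressive sensing, Appl. Comput. Harmon. Anal. 31 (2011) 429–443.

[4] F. Beutler, Error-free recovery of signals from irregularly spaced samples, SIAM Rev. 8 (1966) 328–335.

[5] H. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. 117 (1967) 37–52.

[6] J. Abel, J. Smith, Restoring a clipped signal, in: Proc. IEEE ICASSP, 1991.

[7] S. Foucart, T. Needham, Sparse recovery from saturated measurements, Inf. Inference 6 (2017) 196–212.

[8] P. Abdalla, D. Freeman, J. Ramos, M. Taylor, On sharp stable recovery from clipped and folded measurements, preprint, 2025.

[9] R. Bass, K. Gröchenig, Random sampling of entire functions of exponential type in several variables, arXiv:0706.3818.

[10] A. Nordio, C.-F. Chiasserini, E. Viterbo, Bandlimited field reconstruction for wireless sensor networks, arXiv:0707.1954.

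[11] A. Barnett, How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?, SIAM Rev. 64 (2022) 105–131.

[12] R. Shah, J. Urschel, On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices, arXiv:2604.15135.

[13] P. Koosis, The Logarithmic Integral I, Cambridge University Press, 1988.

[14] B. Davis, On the weak type (1,1) inequality for conjugate functions, Proc. Amer. Math. Soc. 44 (1974) 307–311.

[15] M. Donsker, S. Varadhan, Large deviations for stationary Gaussian processes, Comm. Math. Phys. 97 (1985) 187–210.

[16] W.-K. Chen, N. Dafnis, G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, Adv. Math. 280 (2015) 643–689.

[17] U. Grenander, G. Szegő, Toeplitz Forms and Their Applications, University of California Press, 1958.

[18] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

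[19] Y. Wang, Random matrices and erasure robust frames, J. Fourier Anal. Appl. 24 (2018) 1–16.
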